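# Formation Control with Shared Interaction Laws: Two Monotone Laws Suffice for Genericity on Triangulated Laman Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen proved that the potential function of a planar reciprocal multi-agent system on a triangulated Laman graph (TLG) with $N$ vertices is generically an equivariant Morse function, when its $2N-3$ monotone interaction laws vary independently. We ask how many different laws this takes. The answer is one or two. One common law is enough exactly when the TLG has no sun, that is, no triangle with further triangles on all three sides. If there is a sun, every common monotone law gives a degenerate critical orbit. Two laws, suitably assigned to the edges, are enough for every TLG, even if they must have the same rest length. We also give a necessary and sufficient condition for genericity under any prescribed way of sharing monotone laws among the edges of a TLG.

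## I. Introduction

This paper concerns reciprocal multi-agent (RMA) systems in which many pairs of agents use the same interaction law. We determine, for triangulated Laman graphs in the plane and monotone laws, when such sharing forces a degenerate equilibrium.

We first recall the model. Let $\mathbb G=(V,E)$ be a graph with $N\ge2$ vertices. Agents $\vec x_1,\dots,\vec x_N\in\mathbb R^2$ move according to

$$\dot{\vec x}_i=\sum_{j:\,(i,j)\in E} f_{ij}(d_{ij})\,(\vec x_j-\vec x_i),\tag{1}$$

where $d_{ij}=|\vec x_i-\vec x_j|$ and $f_{ij}=f_{ji}$. This is the gradient descent flow of

$$\Phi=\sum_{(i,j)\in E}\int_1^{d_{ij}}xf_{ij}(x)\,dx.\tag{2}$$

Counting critical orbits [3] and proving almost global convergence [2] both use the hypothesis that $\Phi$ is an equivariant Morse function. Chen [1] showed that this hypothesis holds generically on a TLG. His proof changes the laws on one triangle while leaving all the others fixed.

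Identical agents do not allow such a change, since they all run one law. So we ask: *how many different laws are needed for genericity, and which edges may share one?* To our knowledge this has not been studied.

A six-agent example shows that something can go wrong. Under a common law, three mutually adjacent agents have a collinear equilibrium with distances $a,a,2a$. Take three copies of it. Choose a short side in each of the first two copies and the long side in the third, and join the chosen sides into a fourth triangle. This triangle is flat for every law, and it carries no stress of its own. It can therefore open at no second-order cost.

We show that, for a common law on a TLG, this subgraph is the only obstruction to genericity. We then show that a second law removes all obstructions: each new agent in the Henneberg construction uses one law on its first edge and the other law on its second. Both results come from a criterion for arbitrary sharing, which contains Chen's theorem as a special case.

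In particular, the Morse hypothesis in [2, Theorem 2.1] is never met by a common law on a TLG with a sun. It can be restored with two laws, without changing the equilateral target formation.

Our starting point, Lemma 5, restates the index and inertia formulas of [1], [2]. The idea that coincidences which survive perturbation form a *balanced* partition comes from coupled cell networks [4]. For scalar agents with one odd coupling function, see [5] for invariant subspaces, and [6] for equilibria in edge space and their lifts along graph coverings. The main new step here is Lemma 9. It says that the three branches around a persistently unstressed flat triangle have proportional distributions of laws and lengths.

Sections II and III give the definitions and the main theorems. Section IV computes the Hessian matrix. Sections V and VI analyze the coincidences that survive perturbation. Section VII constructs degenerate orbits, and Section VIII proves the main theorems. One induction is deferred to the appendix.

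## II. Class of shared interaction laws

Let $\mathbb R_+=(0,\infty)$. For $f\in C^1(\mathbb R_+,\mathbb R)$, write $\tilde f(x):=xf(x)$. Following [1], [2], let $\mathcal F$ be the set of $f$ such that

- **C1.** $\tilde f'>0$ everywhere, and $\tilde f$ has a zero, called the *rest length*;
- **C2.** $\int_x^1\tilde f\to-\infty$ as $x\to0$.

We give $\mathcal F$ the Whitney $C^1$-topology, in which it is an open subset of $C^1(\mathbb R_+,\mathbb R)$ [1]. Nearby laws are uniformly close on any given compact interval. If $h$ is $C^1$ with compact support, then $\tilde f+\epsilon h$ defines a continuous path in $\mathcal F$ for small $|\epsilon|$.

A *pattern* is a surjection $c:E\to\{1,\dots,k\}$, and $c(e)$ is the *color* of $e$. An *ensemble* is an element $\omega=(f_1,\dots,f_k)$ of $\mathcal F^k$. The edge $e$ then carries the law $f_{c(e)}$. The setting of [1] is $k=|E|$, and a common law is the case $k=1$.

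For $\ell\in\mathbb R_+^k$, let $\Omega_\ell\subset\mathcal F^k$ be the set of ensembles with rest lengths $\ell_1,\dots,\ell_k$. We call $\ell$ *admissible* if no triangle of $\mathbb G$ has one rest length equal to the sum of the other two. Equal rest lengths are admissible.

## III. Definitions and the main theorems

*1. Graphs.* A *vertex-addition graph* is built from one edge by repeatedly joining a new vertex to two old vertices. It is a *TLG* if this can be done with the two old vertices adjacent at every step. We fix such a construction for each TLG. Every step creates exactly one triangle, whose old side is its *parent* and whose two new sides are its *children*.

A *book* is a TLG in which one edge, the *spine*, lies in all triangles. A *sun* consists of a central triangle and three other triangles, one on each of its sides. A pattern with two colors is *alternating* if the two children of every triangle have different colors. Every TLG with $N\ge3$ has an alternating pattern.

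*2. Equivariant Morse function.* Let $P$ be the set of configurations in which adjacent agents have distinct positions. The group $SE(2)$ acts freely on $P$ and preserves $\Phi$. A critical orbit $\mathcal O_p$ is *nondegenerate* if the nullity $n_0(H_p)$ of the Hessian matrix is three. Let $\mathcal M\subset\mathcal F^k$ be the set of ensembles for which $\Phi$ is an *equivariant Morse function*, meaning that its critical orbits are nondegenerate and finite in number.

*3. Types.* Let $\mathbb G$ be a TLG. A *type* $\beta$ is a set of triangles, each with one side marked *long*. For $\tau\in\beta$, let $b_\tau\in\mathbb R^E$ equal $-1$ on the long side, $+1$ on the two short sides, and $0$ elsewhere. Put

$$S_\beta:=\operatorname{span}\{b_\tau:\tau\in\beta\},\qquad L_\beta:=S_\beta^\perp .$$

The type of a configuration consists of its flat (collinear) triangles, with their longest sides marked.

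Let $E_\beta$ be the set of sides of the triangles in $\beta$. A *line type* is a nonempty type whose triangles are connected through shared sides. When working with a line type, we drop the coordinates outside $E_\beta$.

*4. Resonance.* Let $\beta$ be a line type, and let $\pi$ be a partition of $E_\beta$ into classes, each of a single color. Let $\Pi$ be the operator that averages a vector over each class. For $\tau\in\beta$, we call $(\beta,\pi,\tau)$ a *resonance* if

$$\Pi S_\beta\subset\operatorname{span}\{b_\sigma:\sigma\in\beta,\ \sigma\ne\tau\}.\tag{3}$$

This condition does not involve the laws. Whether a pattern has a resonance is decided by finitely many rank computations over $\mathbb Q$.

We can now state the results.

**Theorem 1 (one law).** *Let $\mathbb G$ be a vertex-addition graph whose edges all carry one law $f\in\mathcal F$.*

- *(a) If $\mathbb G$ is a book, then $\mathcal M=\mathcal F$.*
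- *(b) If $\mathbb G$ is a TLG that has no sun and is not a book, then $\mathcal M$ is open and dense, and $\mathcal M\ne\mathcal F$.*
- *(c) In all other cases, $\mathcal M$ is empty.*

**Theorem 2 (two laws).** *Let $\mathbb G$ be a TLG with an alternating pattern. Then $\mathcal M$ is open and dense in $\mathcal F^2$. Moreover, $\mathcal M\cap\Omega_\ell$ is dense in $\Omega_\ell$ for every admissible $\ell$, in particular for $\ell_1=\ell_2$.*

**Theorem 3 (any pattern).** *Let $\mathbb G$ be a TLG with a pattern $c$.*

- *(a) The set $\mathcal M$ is open. It is dense in $\mathcal F^k$ if and only if there is no resonance. In that case $\mathcal M\cap\Omega_\ell$ is dense in $\Omega_\ell$ for every admissible $\ell$.*
- *(b) If $\mathbb G$ has no sun, then there is no resonance.*
- *(c) Suppose every triangle has three different colors. Then there is a resonance if and only if there is a sun whose four triangles have the same set of colors.*

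**Theorem 4 (size of the degeneracy).** *Let $\mathbb G$ be a TLG with $N\ge3$ and any pattern. For an open dense set of ensembles, every critical orbit satisfies $n_0(H_p)\le\lfloor N/3\rfloor+2$. For each $N\ge3$, there is a TLG on which every common law has a critical orbit attaining this value.*

The theorem of [1] follows from Theorem 3 by giving all edges different colors. We make no claim about Laman graphs that cannot be built by vertex additions.

## IV. The Hessian matrix in length coordinates

From here on $\mathbb G$ is a TLG, except in Lemma 13 and Theorem 1(c). Join each triangle to its three sides. By induction along the construction, the resulting incidence graph $\mathbb T$ is a tree, which we root at the initial edge. We use three elementary facts.

- **T1.** Every nonempty set of triangles has a *leaf*: a member with two *free* sides, lying in no other member. Indeed, take the member constructed last.
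- **T2.** A positive vector in $\mathbb R^E$ that satisfies the weak triangle inequalities on every triangle is the length vector of at least one and at most $2^{N-2}$ orbits. Indeed, each new vertex has one or two possible positions.
- **T3.** List all the triangles so that each, after the first, shares a side with an earlier one. Then each of these brings exactly one new vertex. Indeed, it brings at most one, and the $N-2$ triangles cover $N$ vertices.

By T1, the vectors $b_\tau$, $\tau\in\beta$, are linearly independent. Each $t\in S_\beta$ thus has a unique expansion $t=\sum_\tau\lambda_\tau(t)b_\tau$. We call $\lambda_\tau(t)$ the *multiplier* of $\tau$.

Write $\Phi=\Psi(d)$, where $d$ is the vector of edge lengths. The gradient of $\Psi$ is the *force vector* $t$, with $t_e=\tilde f_{c(e)}(d_e)$. The Hessian of $\Psi$ is a positive diagonal matrix $K$.

**Lemma 5.** *A configuration $p$ of type $\beta$ is an equilibrium if and only if $t\in S_\beta$. In that case*

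$$n_0(H_p)=3+\#\{\tau\in\beta:\lambda_\tau(t)=0\}.\tag{4}$$

*Proof.* Following the construction, we choose local coordinates on $P/SE(2)$ near $p$. Take the length of the initial edge. For a triangle that is not flat, take the lengths of both children. For a flat triangle $\tau$, take the length of one child and the signed height $\eta_\tau$ of the new vertex over the parent. Let $u$ collect the chosen lengths.

By Heron's formula, $\langle b_\tau,d\rangle$ equals $\eta_\tau^2$ times a positive smooth function. We may therefore replace $\eta_\tau$ by a coordinate $y_\tau$ with $\langle b_\tau,d\rangle=y_\tau^2$.

The linear map $d\mapsto\big(u,(\langle b_\tau,d\rangle)_{\tau\in\beta}\big)$ is invertible, since the missing lengths can be recovered in the order of construction. Hence

$$d=Qu+\sum_{\tau\in\beta}y_\tau^2\,w_\tau ,$$

where $Q$ is a linear isomorphism onto $L_\beta$ and $\langle b_\sigma,w_\tau\rangle=\delta_{\sigma\tau}$.

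At $y=0$ the gradient of $\Phi$ is $(Q^\top t,0)$, which vanishes exactly when $t\in S_\beta$. The Hessian is then block diagonal, with blocks $Q^\top KQ>0$ and $2\langle t,w_\tau\rangle=2\lambda_\tau(t)$. The orbit directions add three zero eigenvalues. ∎

The next lemma uses the classical convexity argument for monotone networks [7].

**Lemma 6.** *For each type $\beta$ and ensemble $\omega$, there is a unique positive $d^\beta(\omega)\in L_\beta$ whose force vector $t^\beta(\omega)$ lies in $S_\beta$. Both vectors are continuous in $\omega$. Moreover:*

- *(a) Every ensemble has finitely many critical orbits.*
- *(b) Let $z\ge1$. Some critical orbit has $n_0(H_p)\ge3+z$ if and only if, for some type $\beta$, the vector $d^\beta$ satisfies all weak triangle inequalities and at least $z$ multipliers of $t^\beta$ vanish. The set of such ensembles is closed.*

*Proof.* The space $L_\beta$ contains a positive vector, because lengths can be chosen one triangle at a time. Each summand of $\Psi$ is strictly convex, bounded below, and tends to $+\infty$ at $0$ and at $\infty$. So on $L_\beta\cap\mathbb R_+^E$ the function $\Psi$ has exactly one critical point $d^\beta$, its minimizer.

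On the boundary of a small ball about $d^\beta$ in $L_\beta$, the function $\Psi$ exceeds its value at the center. This persists for nearby ensembles, whose minimizers therefore lie in the ball. Continuity follows.

By Lemma 5, an equilibrium of type $\beta$ has length vector $d^\beta$. With T2 and (4), this gives (a) and the necessity in (b). For sufficiency, realize $d^\beta$ by T2. The type of the resulting configuration contains $\beta$, and the multipliers on $\beta$ are unchanged, so Lemma 5 applies. Finally, the condition in (b) is a finite union of closed conditions. ∎

Outside $E_\beta$, the entries of $d^\beta$ are the rest lengths. The connected components of $\beta$ are line types with disjoint edge sets. By uniqueness, $d^\beta$ agrees with $d^\gamma$ on the edges of each component $\gamma$.

## V. Coincidences that survive perturbation

Fix a line type $\beta$, and write $L$ and $S$ for its two subspaces of $\mathbb R^{E_\beta}$. Products of vectors are taken entrywise, and $\mathbf 1_U$ is the indicator vector of a set $U$.

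For a partition $\pi$, let $A$ be the space of vectors that are constant on classes. Then $\Pi$ is the orthogonal projection onto $A$, and the following conditions are equivalent:

$$\Pi S\subset S,\qquad \Pi L\subset L,\qquad A=(A\cap L)\oplus(A\cap S).\tag{5}$$

If they hold, we call $\pi$ *balanced*. In that case $A\cap L$ contains a positive vector, obtained by averaging one in $L$. Condition (3) says that $\pi$ is balanced and that $\lambda_\tau$ vanishes on $A\cap S$.

**Lemma 7.** *Let $d\in L$ be positive and let $U\subset E_\beta$. If $\mathbf 1_Ud\in L$, then $U=\varnothing$ or $U=E_\beta$.*

*Proof.* On each triangle of $\beta$ we have a relation $d_1+d_2-d_3=0$, and no nonempty proper subsum vanishes. So $U$ contains all three sides or none. The claim follows because $\beta$ is connected. ∎

Now fix an admissible $\ell$. Consider the finitely many continuous functions

$$d^\beta_e-d^\beta_{e'},\qquad t^\beta_e,\qquad \lambda_\tau(t^\beta)$$

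on $\Omega_\ell$, where $\beta$ is a line type, $e,e'\in E_\beta$ and $\tau\in\beta$. Call $\omega$ *regular* if each of these functions that vanishes at $\omega$ also vanishes on a neighborhood of $\omega$ in $\Omega_\ell$. The boundary of a closed set is nowhere dense, so the regular ensembles are dense in $\Omega_\ell$.

**Lemma 8.** *Let $\omega$ be regular, let $\beta$ be a line type, and write $d=d^\beta(\omega)$, $t=t^\beta(\omega)$. Let $\pi$ partition $E_\beta$ according to the value of $(c(e),d_e)$. Then:*

- *(a) $\pi$ is balanced, and $t_e\ne0$ for all $e\in E_\beta$;*
- *(b) if $\lambda_\tau(t)=0$, then $(\beta,\pi,\tau)$ is a resonance.*

*Proof.* Let $R=\{e\in E_\beta:t_e=0\}$, which is a union of classes. Let $A_0$ be the space of vectors in $A$ that vanish on $R$.

Given $v\in A_0$, choose compactly supported $C^1$ functions $h_1,\dots,h_k$ with

$$h_j(\ell_j)=0,\qquad h_{c(e)}(d_e)=v_e\quad(e\in E_\beta).$$

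These requirements are consistent by the definition of $A_0$. The functions $\tilde f_j+\epsilon h_j$ define a path $\omega_\epsilon$ in $\Omega_\ell$. Since $K>0$, the implicit function theorem shows that $d^\beta(\omega_\epsilon)$ and $t^\beta(\omega_\epsilon)$ are differentiable at $\epsilon=0$. Their derivatives satisfy

$$\dot d\in L,\qquad \dot t\in S,\qquad v=\dot t-K\dot d .$$

By regularity, edges in one class keep equal lengths along the path, and hence equal forces. Edges in $R$ keep zero force, and hence stay at rest length. So $\dot d,\dot t\in A_0$. As $v$ was arbitrary,

$$A_0\subset(A_0\cap S)+K(A_0\cap L).$$

Counting dimensions gives $A_0=(A_0\cap L)\oplus(A_0\cap S)$. The orthogonal projection onto $A_0$ therefore maps $L$ into $L$.

This projection sends $d$ to $\mathbf 1_{E_\beta\setminus R}\,d$. By Lemma 7, $R$ is empty or all of $E_\beta$. The second case would give a flat triangle at its rest lengths, contrary to admissibility. Thus $R=\varnothing$ and $A_0=A$, which proves (a).

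For (b), take $v\in A\cap S$. Under $\omega_\epsilon$ the unchanged lengths $d$ have force vector $t+\epsilon v\in S$. By uniqueness, $t^\beta(\omega_\epsilon)=t+\epsilon v$. If $\lambda_\tau(t)=0$, regularity gives $\lambda_\tau(v)=0$. ∎

## VI. The three branches of a resonance

Let $(\beta,\pi,\tau)$ be a resonance. The triangles of $\beta$ and their sides form a subtree of $\mathbb T$. Deleting the node $\tau$ splits $E_\beta$ into three *branches*, each containing one side of $\tau$.

**Lemma 9.** *For each branch $B$, there is a number $\rho>0$ such that $|B\cap X|=\rho\,|X|$ for every class $X$ of $\pi$.*

*Proof.* Let $r=\Pi\mathbf 1_B$. Its value on a class $X$ is $|B\cap X|/|X|$, so we must show that $r$ is constant.

Let $t\in A\cap S$. We have $\lambda_\tau(t)=0$, and every other triangle of $\beta$ has all its sides in one branch. Hence $\mathbf 1_Bt\in S$. Averaging gives

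$$rt=\Pi(\mathbf 1_Bt)\in A\cap S .$$

Multiplication by $r$ is thus a symmetric operator on $A$ that preserves $A\cap S$. By (5), it also preserves $A\cap L$.

Take a positive $d\in A\cap L$. Then $q(r)d\in L$ for every polynomial $q$. Choose $q$ so that $q(r)$ is the indicator of a nonempty level set of $r$. By Lemma 7, this level set is $E_\beta$. So $r$ is constant, and it is positive because $B\ne\varnothing$. ∎

**Lemma 10.** *If there is a resonance, then $\mathbb G$ has a sun and the pattern is not alternating.*

*Proof.* A positive vector in $A\cap L$ takes different values on the long side and on a short side of $\tau$. So there are at least two classes. By Lemma 9, each branch has at least two edges. Each side of $\tau$ therefore lies in another triangle, and $\tau$ is the center of a sun.

Suppose the pattern is alternating. For a set $U$ of edges, let $\chi(U)$ be the number of edges of color 1 minus the number of color 2. Lemma 9 gives $\chi(B)=\rho\,\chi(E_\beta)$ with $\rho>0$, so $\chi$ has the same sign on all three branches.

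On the other hand, the branch at a child $e$ of $\tau$ consists of $e$ and the pairs of children of the triangles of $\beta$ below $e$. Each pair contributes zero to $\chi$. The branches at the two children of $\tau$ thus have $\chi=1$ and $\chi=-1$, a contradiction. ∎

## VII. Degenerate critical orbits

We now turn to the negative results. Since $\mathbb T$ is a tree, a triangle outside a line type $\beta$ has at most one side in $E_\beta$. For a common law with rest length $\ell$, its sides under $d^\beta$ are therefore of the form

$$(x,\ell,\ell).\tag{6}$$

Here $x>0$, so the weak triangle inequalities hold exactly when $x\le2\ell$.

**Lemma 11.** *If there is a resonance, then $\mathcal F^k\setminus\mathcal M$ has nonempty interior.*

*Proof.* Let $(\beta,\pi,\tau)$ be a resonance and let $\omega$ be any ensemble. Minimize $\Psi$ over the positive vectors of $A\cap L$. The force vector of the minimizer lies in $A$, because each class has one color. It is orthogonal to $A\cap L$, so by (5) it lies in $A\cap S$. The minimizer is therefore $d^\beta(\omega)$, and $\lambda_\tau(t^\beta(\omega))=0$ for every $\omega$.

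It remains to arrange the triangle inequalities. Take a positive $d^0\in L$ with entries at most $1$. Take $f\in\mathcal F$ with rest length $1$, and put $\phi(x)=\int_1^x\tilde f\ge0$. After adding a large multiple of $\max(x-1,0)^2$ to $\tilde f$, we may assume

$$\phi(2)>\sum_{e\in E_\beta}\phi(d^0_e).$$

For $\omega=(f,\dots,f)$, minimality then forces $d^\beta_e<2$ for all $e$. By (6), the triangles outside $\beta$ satisfy the strict triangle inequalities. This persists near $\omega$, and Lemma 6(b) applies. ∎

**Lemma 12.** *If $\mathbb G$ has a sun, then every common law has a degenerate critical orbit.*

*Proof.* Let $f$ have rest length $\ell$. There is an $a\in(\ell/2,\ell)$ with $\tilde f(a)+\tilde f(2a)=0$. Give the central triangle the sides $a,a,2a$. Complete each outer triangle $\sigma_1,\sigma_2,\sigma_3$ so that it also has the sides $a,a,2a$. Give all other edges length $\ell$.

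The outer triangles partition the nine edges of the sun, so

$$t=\tilde f(a)\,(b_{\sigma_1}+b_{\sigma_2}+b_{\sigma_3}).$$

The multiplier of the central triangle is zero. Since $2a<2\ell$, the claim follows from (6) and Lemma 6(b). ∎

**Lemma 13.** *If $\mathbb G$ is a vertex-addition graph but not a TLG, then every common law has a degenerate global minimum.*

*Proof.* Consider the first step at which a vertex $m$ is joined to two nonadjacent vertices $i,j$. The graph $\mathbb G_0$ built before this step is a TLG. In its incidence tree, take a shortest path

$$\tau_0,e_1,\tau_1,\dots,e_n,\tau_n$$

from a triangle containing $i$ to a triangle containing $j$. Then $n\ge1$, the vertex $i$ is opposite $e_1$ in $\tau_0$, and $j$ is opposite $e_n$ in $\tau_n$.

Let $\Theta$ be an equilateral triangle whose side is the rest length $\ell$. We realize $\mathbb G_0$ using T3. If $n=1$, place $\tau_0$ and $\tau_1$ on $\Theta$. If $n\ge2$, place $\tau_1,\dots,\tau_{n-1}$ on $\Theta$, and place $\tau_0$ and $\tau_n$ on the reflections of $\Theta$ in $e_1$ and $e_n$. In both cases, lay each remaining triangle on top of a neighbor that has already been placed.

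Let $o$ be a corner of $\Theta$ common to the images of $e_1$ and $e_n$. Let $W$ consist of $o$ and the six corners of the regular hexagon centered at $o$ whose corners include the other two corners of $\Theta$. All agents placed so far lie in $W$. The points $\vec x_i,\vec x_j$ are equal or opposite corners of the hexagon. Put $\vec x_m=o$, so that $\vec x_i,\vec x_m,\vec x_j$ are collinear.

Any two points of $W$, equal or not, are both at distance $\ell$ from some point of $W$. So all later vertices can be placed in $W$ with every edge at rest length. This gives a global minimum $p$, with $H_p=J^\top KJ$, where $J$ is the Jacobian of the edge lengths.

The subgraph $\mathbb G_0+m$ has, say, $N_1$ vertices and $2N_1-3$ edges. Its lengths are preserved to first order by the three rigid motions, and by moving $m$ alone perpendicular to its two edges. The corresponding rows of $J$ are therefore dependent. Hence $\operatorname{rank}J\le2N-4$ and $n_0(H_p)\ge4$. ∎

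## VIII. Proof of the main theorems

Small compactly supported perturbations move the rest lengths independently over open intervals. The inadmissible $\ell$ lie in finitely many hyperplanes. So the regular ensembles, taken over all admissible $\ell$, are dense in $\mathcal F^k$.

### A. Proof of Theorems 2 and 3

By Lemma 6, $\mathcal M$ is open. If there is a resonance, then $\mathcal M$ is not dense, by Lemma 11.

Suppose there is no resonance, and let $\omega$ be regular. By Lemma 5, a degenerate critical orbit would have a flat triangle $\tau$ with multiplier zero. Lemma 8(b), applied to the component of its type containing $\tau$, would then give a resonance. So $\mathcal M$ contains every regular ensemble. This proves Theorem 3(a).

Theorem 3(b) and Theorem 2 now follow from Lemma 10. Theorem 3(c) is proved in the appendix. ∎

The two laws can be chosen before the graph is known. The space $\mathcal F^2$ is open in a Baire space [8, Chapter 2], and there are countably many TLGs with alternating patterns. So a residual, hence dense, set of pairs $(f_1,f_2)$ works for all of them at once.

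### B. Proof of Theorem 1

*Part (a).* Suppose an equilibrium of a book has a flat triangle with multiplier zero. Its two sides other than the spine have zero force, so both have length $\ell$. The spine then has length $2\ell$, and its force is positive.

Let $\sigma$ be any flat triangle. If the spine is its long side, the two short sides both have force $\lambda_\sigma$. They then have equal lengths, namely $\ell$, so $\lambda_\sigma=0$. If the spine is a short side, the long side has length greater than $2\ell$ and force $-\lambda_\sigma$, so $\lambda_\sigma<0$. Summing over $\sigma$, the force on the spine is at most zero. This contradiction, with Lemmas 5 and 6(a), proves (a).

*Part (b).* Openness and density follow from Theorem 3. As $\mathbb G$ is not a book, some triangle $\sigma$ shares two different sides with other triangles $\sigma'$ and $\tau$. Choose $f\in\mathcal F$ with

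$$\tilde f(3)=-3,\quad \tilde f(4)=-2,\quad \tilde f(5)=0,\quad \tilde f(6)=1,\quad \tilde f(10)=2 .$$

Give $\sigma',\sigma,\tau$ the sides $(3,3,6)$, $(4,6,10)$, $(5,5,10)$, the shared sides having lengths $6$ and $10$. Give all other edges length $5$. Then $t=-3b_{\sigma'}-2b_\sigma$, so $\lambda_\tau(t)=0$. By (6) and Lemma 6(b), $f\notin\mathcal M$.

*Part (c).* This follows from Lemmas 12 and 13. ∎

### C. Proof of Theorem 4

By Lemma 6(b), the bound holds on an open set. It therefore suffices to prove it for regular ensembles.

Suppose an equilibrium has $z\ge1$ flat triangles with zero multiplier and $q$ with nonzero multiplier. Together they have at least $2(z+q)+1$ sides, namely all their children and the parent of the earliest one. By Lemma 8(a), each of these sides has nonzero force, so it lies in one of the $q$ triangles. Thus

$$3q\ge2(z+q)+1,\qquad\text{that is,}\qquad q\ge2z+1 .$$

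Since $z+q\le N-2$, we get $z\le\lfloor N/3\rfloor-1$. The bound follows from (4).

For sharpness, start with one triangle and call it *loaded*. Repeat the following step: attach a triangle to any edge, and then attach a loaded triangle to each of its two children. Each step adds three vertices and one unloaded triangle, and the loaded triangles always partition the edges.

After $\lfloor N/3\rfloor-1$ steps, give every triangle the sides $a,a,2a$, as in Lemma 12. Attach the remaining vertices, at most two, by triangles whose new sides have length $\ell$. The force vector is $\tilde f(a)\sum b_\sigma$, summed over the loaded triangles. Exactly $\lfloor N/3\rfloor-1$ flat triangles have multiplier zero. ∎

## Appendix

We prove Theorem 3(c). Throughout parts 1 and 2, every triangle has three different colors.

*1. Proof that a sun with one set of colors gives a resonance*

Let $\beta$ consist of the four triangles of the sun. Choose one of the three colors, and mark the side of that color long in each triangle. Partition the nine edges by color. Then for every $\sigma\in\beta$,

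$$\Pi b_\sigma=\tfrac13\,(b_{\sigma_1}+b_{\sigma_2}+b_{\sigma_3}),$$

where $\sigma_1,\sigma_2,\sigma_3$ are the outer triangles. So (3) holds for the central triangle.

*2. Proof that a resonance gives such a sun*

Fix a resonance, with line type $\beta$ and partition $\pi$. The sides of each triangle lie in three different classes. We prove the following by induction on $|\gamma|$, with all vectors taken in $\mathbb R^{E_\beta}$.

**Claim.** *Let $\gamma\subset\beta$ satisfy $\Pi S_\gamma\subset S_\gamma$. Let $\tau\in\gamma$, and let $e$ be a side of $\tau$. Then $e$ lies in a triangle $\tau'\in\gamma$ that has the same three classes as $\tau$, and whose multiplier does not vanish identically on $\Pi S_\gamma$.*

Apply the claim with $\gamma=\beta$ to the distinguished triangle $\tau$ of the resonance. By (3) we have $\tau'\ne\tau$ on each of the three sides, which gives the required sun.

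*Base case.* For $\gamma=\varnothing$ there is nothing to prove.

*Inductive step.* The positive vectors in $A\cap L_\gamma$ span that space. For such a vector $d$, write $d_X$ for its value on a class $X$. We begin with two observations.

(i) *No nonzero $t\in S_\gamma$ is supported on one class.* Indeed, take a leaf of the set of triangles with $\lambda_\sigma(t)\ne0$. The vector $t$ is nonzero on its two free sides, and these lie in different classes.

(ii) *If $d_Z=d_{Z'}$ for all positive $d\in A\cap L_\gamma$, then $Z=Z'$.* Otherwise the vector $\mathbf 1_Z/|Z|-\mathbf 1_{Z'}/|Z'|$ is nonzero, lies in $A$, and is orthogonal to $A\cap L_\gamma$. By (5), it lies in $S_\gamma$. A leaf as in (i) has one free side in $Z$ and one in $Z'$. The vector has opposite signs on these sides, so one is long and the other is short. This contradicts $d_Z=d_{Z'}$.

Now let $\sigma$ be a leaf of $\gamma$, with free sides $e_1\in X$ and $e_2\in Y$, and third side in the class $Z$. Put $s=b_\sigma(e_1)b_\sigma(e_2)$. The vector $\mathbf 1_{\{e_1\}}-s\mathbf 1_{\{e_2\}}$ lies in $L_\gamma$, and hence so does its average:

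$$\frac{\mathbf 1_X}{|X|}-s\,\frac{\mathbf 1_Y}{|Y|}\in L_\gamma .$$

It follows that every triangle of $\gamma$ with a side in $X\cup Y$ has one side in $X$ and one in $Y$, with sign product $s$. For every positive $d\in A\cap L_\gamma$, its third side then has length $|d_X+s\,d_Y|=d_Z$. By (ii), that side lies in $Z$.

We can therefore split $\gamma=\gamma_0\cup\gamma_1$, where the triangles of $\gamma_0$ have classes $X,Y,Z$, and those of $\gamma_1$ have no side in $X\cup Y$.

Write $\Pi b_\sigma=t_0+t_1$ with $t_i\in S_{\gamma_i}$. Then $t_1$ is supported on $X\cup Y\cup Z$ and vanishes on $X\cup Y$, so $t_1=0$ by (i). The vector $\Pi b_\sigma$ is nonzero on every edge of $X\cup Y\cup Z$. Each such edge thus lies in some $\tau'\in\gamma_0$ with $\lambda_{\tau'}(\Pi b_\sigma)\ne0$. This proves the claim for $\tau\in\gamma_0$.

Finally, let $t\in S_{\gamma_1}$, and write $\Pi t=t_0+t_1$ in the same way. Both $\Pi t$ and $t_1$ vanish on $X\cup Y$. So $t_0$ is supported on $Z$, and $t_0=0$ by (i). Hence $\Pi S_{\gamma_1}\subset S_{\gamma_1}$. The induction hypothesis for $\gamma_1$ proves the claim for $\tau\in\gamma_1$. ∎

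*3. The hypothesis of three different colors is needed*

Take three copies of a book with two triangles, colored $(1,1,3)$ and $(2,2,3)$, whose spine has color 3. Glue them to the three sides of a central triangle, along an edge of color 1, 2 and 3 respectively. Mark the edges of color 3 long, and partition the edges by color.

For a triangle $\sigma$ in one of the books, $\Pi b_\sigma$ is the mean of the vectors of its three copies. For the central triangle $\tau$, the vector $\Pi b_\tau$ is the mean of all six of these vectors. So (3) holds. Yet this nine-vertex TLG has only one sun, and its central triangle is the only triangle with colors $\{1,2,3\}$.
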